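# Ambiguous Language and the Price of Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Kets showed that a little ambiguity permits only a little commonly believed disagreement among players who know each other's interpretations. We ask how much ambiguity players can tolerate if they are unaware of it and try to reach agreement by talking. We consider finite common-prior structures in which the interpretations of $k$ propositions differ with probability at most $\epsilon$, and public conversations that do not rely on names for states. For two players, disagreement and mistaken inference can both be guaranteed to vanish if and only if $k=o(\log(1/\epsilon))$. Sufficiency is shown by an explicit protocol. For necessity, we give a structure with $\epsilon$ exponentially small in $k$ in which every protocol that produces close agreement leaves both players, with high probability, nearly certain of a falsehood. The falsehood concerns a proposition that they interpret identically, and nothing that they observe reveals the misunderstanding.

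## 1 Introduction

Results on how rational players come to agree take for granted that they attach the same meaning to what is said. Aumann (1976) showed that commonly known posteriors must coincide if there is a common prior. Geanakoplos and Polemarchakis (1982) showed that players can reach this point by announcing their posteriors in turn. In such a conversation, a listener learns by asking what the speaker must have observed in order to say what she said. This inference depends on the listener's grasp of the speaker's words.

That grasp is seldom perfect. Two physicians may draw the line for "feverish" in slightly different places without either of them suspecting it. Halpern and Kets (2012) model this by giving each player her own interpretation of the primitive propositions. Under their *innermost-scope* semantics, players know each other's interpretations. Under their *outermost-scope* semantics, each player assumes that everyone shares hers. For innermost scope, their Proposition 3.2 shows that Aumann's theorem degrades gracefully: if the interpretations of a propositional formula differ with probability at most $\epsilon$, then the players cannot agree to disagree about it by more than $\epsilon$.

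Is a little ambiguity equally harmless to players who do not know that it is there? Such players misread each message slightly, and later messages build on the misreading. We ask whether there is nevertheless some way of talking that brings them close to agreement without misleading them.

We work with finite structures with a common prior, in which the interpretations of $k$ propositions differ with probability at most $\epsilon$. We allow any public protocol that does not rely on names for states, since such names would amount to a second, unambiguous language. The *loss* of a protocol is the sum of two terms: the expected disagreement between two players at the end, and the expected distance between a player's beliefs and those that she would hold if she understood what the others meant. The best worst-case loss is governed by the ratio
$$\rho=\frac{k}{\ln(1/\epsilon)}.$$

- For any number of players and states, a loss of at most $18\rho^{1/3}$ can be guaranteed.
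- For two players, no protocol guarantees a loss below $e^{-8/\rho}/1200$. So vanishing loss can be guaranteed exactly when $\rho\to0$.
- If $k\ge5$, then for a suitable number of players no protocol guarantees a loss below $10^{-4}\min(1,\rho)^2$. So even for five propositions, no bound polynomial in $\epsilon$ holds for groups of all sizes.

By contrast, players who know each other's interpretations can always bring their expected disagreement down to $\epsilon$, whatever $k$ is.

The failure behind the lower bounds is severe. For example, there is a two-player structure with $101$ propositions and ambiguity at most $2^{-47}$ in which both players initially give probability $1/2$ to a certain unambiguous proposition. Every protocol that brings their expected disagreement down to $0.001$ leaves each of them assigning expected probability at most $0.064$ to its actual truth value.

Later work on this model of ambiguity has considered expressive power (Halpern and Kets 2014), common signals (Halpern and Kets 2015), and correlated play (Crescenzi 2022). As far as we know, the question above has not been asked. The closest work is that of Aaronson (2005), who bounds the length of conversations about one commonly understood random variable. He also adds noise to messages so that small sampling errors do not derail the conversation, and obtains an exponential upper bound on the cost of simulating it. Our protocol borrows his use of noise and of a squared-error potential. It also borrows an idea from differential privacy (Hardt and Rothblum 2010): keep a public estimate, correct it only when it is far off, and charge only for the corrections. Other extensions of the agreement theorem allow calibrated rather than Bayesian players (Collina et al. 2025) or noisy channels (Pawlowitsch, Schrott, and Toneian 2026). In these extensions, the players still discuss the same quantity.

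Small misunderstandings are known to matter in other settings. Frick, Iijima, and Ishii (2020) show that they can destroy information aggregation in a model of social learning. Ghazi et al. (2016) show that they can raise the number of bits needed to compute a function. Our negative result concerns mere agreement, and it holds however the conversation is designed and however long it lasts. Treating the lack of common names as a symmetry constraint follows Crawford and Haller (1990).

Section 2 describes the model. Section 3 shows how to reach agreement when there is little enough ambiguity, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Syntax and Semantics

### 2.1 Structures and ambiguity

There is a set $N=\{1,\dots,n\}$ of players, with $n\ge2$, and a set $\Phi$ of $k$ primitive propositions. As in Halpern and Kets (2012), formulas are built from $\Phi$ using Boolean connectives, linear inequalities in a player's probabilities, and common belief.

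A *structure* is a tuple $M=(\Omega,\nu,(\Pi_i)_{i\in N},(\pi_i)_{i\in N})$. Here $\Omega$ is a finite set of states, $\nu$ is a common prior with full support, $\Pi_i$ is player $i$'s information partition, and $\pi_i:\Omega\to\{0,1\}^\Phi$ is her interpretation. If all the $\pi_i$ coincide, $M$ is a *common-interpretation structure*.

**Definition 2.1.** $M$ is *$\epsilon$-ambiguous* if
$$\nu(\{\omega:\pi_i(\omega)\ne\pi_j(\omega)\text{ for some }i,j\})\le\epsilon.\qquad\blacksquare$$

In an $\epsilon$-ambiguous structure, every propositional formula is only $\epsilon$-ambiguous in the sense of Halpern and Kets.

Let $M^i$ be the common-interpretation structure obtained from $M$ by giving everyone the interpretation $\pi_i$. Under outermost scope, a formula is true at $\omega$ according to $i$ exactly when it is true at $\omega$ in $M^i$ (Halpern and Kets 2012, proof of Proposition 4.1). This is all that we need from the semantics: a player who is unaware of ambiguity reasons as though the structure were $M^i$.

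### 2.2 Conversations

A *history* is a finite list of speakers and their messages. Everyone observes the history. An *isomorphism* between common-interpretation structures is a bijection of states that preserves the prior, each player's partition, and the truth value of each primitive proposition.

**Definition 2.2.** A *protocol* has two parts.

- After each history $h$, a public lottery that depends only on $h$ either selects a speaker or ends the conversation. The number of steps is bounded.
- For each common-interpretation structure $K$, player $i$, cell $c$ of her partition, and history $h$, there is a finitely supported distribution $P_i^K(\cdot\mid c,h)$ on messages.

We require that $P_i^K(\cdot\mid c,h)=P_i^{K'}(\cdot\mid\sigma(c),h)$ whenever $\sigma$ is an isomorphism from $K$ to $K'$. $\blacksquare$

The last requirement says that states have no names of their own. Isomorphisms preserve the truth of formulas, so it holds whenever what a player says depends only on the history and on her beliefs about formulas. A protocol may otherwise be tailored to a particular structure, and its messages may be arbitrarily complicated.

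When a protocol is run in $M$, player $i$ follows $P_i^{M^i}$. Let $\lambda(h)$ be the product of the lottery probabilities along $h$. Let $\ell_i^K(c,h)$ be the product of the probabilities that $P_i^K$ gives to $i$'s messages in $h$ when her cell is $c$. The actual distribution of states and final histories, and the one that player $j$ believes in, are
$$
\begin{aligned}
\Pr(\omega,h)&=\nu(\omega)\lambda(h)\prod_{i\in N}\ell_i^{M^i}(\Pi_i(\omega),h),\\
{\Pr}^j(\omega,h)&=\nu(\omega)\lambda(h)\prod_{i\in N}\ell_i^{M^j}(\Pi_i(\omega),h).
\end{aligned}\tag{1}
$$
We write $\mathbb E$ and $\mathbb E^j$ for the corresponding expectations.

### 2.3 Disagreement and error

Define two vectors in $[0,1]^\Phi$:
$$q_i=\mathbb E^i[\pi_i\mid\Pi_i(\omega),h],\qquad q_i^*=\mathbb E[\pi_i\mid\Pi_i(\omega),h].$$
The first lists player $i$'s final probabilities for the primitive propositions. The second lists the probabilities that she would assign if she knew the others' interpretations. When a conditioning event has probability $0$, we set every coordinate to $1/2$. Let $\|\cdot\|$ denote the maximum norm.

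**Definition 2.3.** The *disagreement* and the *error* of a protocol in $M$ are
$$\mathit{dis}=\binom n2^{-1}\sum_{i<j}\mathbb E\|q_i-q_j\|,\qquad \mathit{err}=\frac1n\sum_i\mathbb E\|q_i-q_i^*\|.$$
Its *loss* is $\mathit{dis}+\mathit{err}$. Let $\Lambda_n(k,\epsilon)$ be the infimum, over protocols, of the supremum of the loss over $\epsilon$-ambiguous structures with $n$ players and $k$ primitive propositions. $\blacksquare$

Silence has no error, and neither does any protocol when there is no ambiguity. The issue is whether disagreement can be removed without introducing error.

## 3 Agreeing to disagree revisited

### 3.1 Announcing posteriors

We begin with a benchmark, which simply combines the arguments of Geanakoplos and Polemarchakis (1982) and Halpern and Kets (2012).

**Proposition 3.1.** *Let $M$ be $\epsilon$-ambiguous. Suppose that the players know each other's interpretations and take turns announcing their vectors of posteriors. After finitely many rounds, the expected largest distance between two of these vectors is at most $\epsilon$.*

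**Proof.** The histories induce successively finer partitions of $\Omega$, so some full round leaves the partition unchanged. Let $H$ be one of its cells. Player $i$'s announcement in that round is constant on $H$, so it equals the mean of $\pi_i$ conditional on $H$. Any two of these means are within $\nu(A\mid H)$ of each other, where $A$ is the set of states at which the interpretations differ. Now average over $H$. $\blacksquare$

For players who are unaware of the ambiguity, the same conversation can fail however small $\epsilon$ is.

**Example 3.2.** Let $0<\epsilon<1/4$. Player 1 observes $x$ and player 2 observes $y$, where $x$ and $y$ are independent and uniform on $\{-1,1\}$. Nobody observes $\xi$, which is independent of both and uniform on $[0,1]$. The proposition $p$ is true if and only if
$$\xi\le\tfrac12+(\tfrac12-\epsilon)xy\pm\tfrac\epsilon2x,$$
with the plus sign for player 1 and the minus sign for player 2. This structure is $\epsilon$-ambiguous. To make it finite, record only which interval between consecutive thresholds contains $\xi$.

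Player 1 announces $\frac12+\frac\epsilon2x$. Player 2 concludes that she saw $-x$, and announces $\frac12-(\frac12-\epsilon)xy+\frac\epsilon2x$. Player 1 concludes that he saw $-y$, and arrives at the same number. They now agree exactly, and give one truth value of $p$ probability at least $1-3\epsilon/2$. With probability at least $1-3\epsilon/2$, that truth value is wrong under both interpretations. $\blacksquare$

This example does not settle our question, since the players could have kept silent and agreed to within $\epsilon$. It does show that the protocol must be chosen with care.

### 3.2 A protocol that tolerates ambiguity

Fix $0<\delta<1$ and let $T=\lceil k/\delta^2\rceil$. In the protocol $P_\delta$, the number of steps is uniform on $\{0,\dots,T-1\}$, and each speaker is chosen uniformly from $N$. These choices are independent.

The players keep a public estimate $v\in[0,1]^\Phi$, initially $(\frac12,\dots,\frac12)$. A speaker whose current vector of posteriors is $u$ privately draws a fresh $\theta$ uniformly from $[0,1]$. She computes $x_p=(u_p-v_p)/\delta$ for each $p\in\Phi$, and announces the integer vector $s$ given by
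$$s_p=\operatorname{sgn}(x_p)\cdot\#\{l\in\{1,2,\dots\}:l+\theta\le|x_p|\}.$$
The estimate then becomes $v+\delta s$. We have
$$\delta|s_p|\le|u_p-v_p|\le\delta(|s_p|+2),\tag{2}$$
so the estimate stays in $[0,1]^\Phi$. It is determined by the history, so all players compute it in the same way. By induction on the length of the history, $P_\delta$ satisfies Definition 2.2.

**Theorem 3.3.** *If $\epsilon\le(\delta/5)^{4k/\delta^2}$, then in every $\epsilon$-ambiguous structure, with any number of players, $P_\delta$ has $\mathit{dis}\le8\delta$ and $\mathit{err}\le\delta$.*

A direct estimate lets a misunderstanding grow by a factor of order $k$ at each step, which would put $k\log k$ in the exponent. We avoid this by using a single $\theta$ for all propositions and discounting messages that make many corrections. Write $|s|=\sum_p|s_p|$, and let $\kappa(s\mid u,v)$ be the probability of the message $s$.

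**Lemma 3.4.** *For all $u,u',v\in[0,1]^\Phi$,*
$$\sum_s e^{-\delta|s|}\,\bigl|\kappa(s\mid u,v)-\kappa(s\mid u',v)\bigr|\le8\delta^{-2}\|u-u'\|.$$

**Proof.** Let $S$ and $S'$ be the messages produced from $u$ and $u'$ using the same $\theta$. The left-hand side is at most
$$\mathbb E_\theta\bigl[e^{-\delta|S|}\mathbf 1_{S\ne S'}\bigr]+\mathbb E_\theta\bigl[e^{-\delta|S'|}\mathbf 1_{S\ne S'}\bigr].$$
Put $\eta=\|u-u'\|/\delta$. Call the numbers $|x_p|-l$, for $p\in\Phi$ and integers $l\ge1$, *breakpoints*. Then $|S|$ is the number of breakpoints that are at least $\theta$, counted with multiplicity.

If $S_p\ne S'_p$, then some number $\pm(l+\theta)$ lies in the closed interval between $x_p$ and $x'_p=(u'_p-v_p)/\delta$. So $\theta$ is within $\eta$ of a breakpoint. For each integer $b\ge0$, the set of $\theta$ for which $|S|=b$ is a possibly empty interval with no breakpoint in its interior. The part of it that is within $\eta$ of a breakpoint therefore has length at most $2\eta$. Hence the first expectation is at most $2\eta\sum_{b\ge0}e^{-\delta b}\le4\eta/\delta$. The same bound holds for the second by symmetry. $\blacksquare$

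We also need a standard fact about conditioning.

**Lemma 3.5.** *Let $\mu,\mu'$ be nonnegative measures on a finite set $X$, and let $a:X\to[0,1]^\Phi$. Let $u,u'$ be the means of $a$ under the normalized measures, chosen arbitrarily in $[0,1]^\Phi$ for a zero measure. Then $\mu(X)\|u-u'\|\le\sum_{x\in X}|\mu(x)-\mu'(x)|$.*

**Proof.** For each $p$, we have $\mu(X)(u_p-u'_p)=\sum_x(\mu(x)-\mu'(x))(a_p(x)-u'_p)$, and $|a_p(x)-u'_p|\le1$. $\blacksquare$

**Proof of Theorem 3.3.** The stopping time is independent of everything else. So we may let the conversation run for $T$ steps and average over the times $t=0,\dots,T-1$. Let $h_t$ and $v_t$ be the history and the estimate after $t$ steps. For a history $h$, let $|h|$ be the sum of $|s|$ over its messages. Let $u_i^j(\omega,h)$ be the vector of posteriors that player $i$ has in $M^j$ at $\omega$ after $h$. Thus, her actual beliefs are $u_i^i$.

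*Step 1: The conversation without ambiguity.* Run the protocol in $M^j$, and put $a=\pi_j(\omega)$. Given the speaker, her cell, and the history, the message $s$ is independent of the state, and the mean of $a$ is her posterior $u$. Hence
$$
\begin{aligned}
\mathbb E^j\|a-v_t\|_2^2-\mathbb E^j\|a-v_{t+1}\|_2^2
&=\mathbb E^j\bigl[2\delta\langle s,u-v_t\rangle-\delta^2\|s\|_2^2\bigr]\\
&\ge\delta^2\,\mathbb E^j\|s\|_2^2\ \ge\ \delta^2\,\mathbb E^j|s|.
\end{aligned}
$$
The first inequality uses (2), and the second holds because $s$ is an integer vector. Since $\|a-v_0\|_2^2=k/4$, we get
$$\mathbb E^j|h_T|\le\frac k{4\delta^2}.\tag{3}$$
By (2), $\|u-v_t\|\le\delta(|s|+2)$. Since speakers are chosen uniformly, (3) gives
$$\frac1{nT}\sum_{i\in N}\sum_{t<T}\mathbb E^j\|u_i^j(\omega,h_t)-v_t\|\le\frac{9\delta}4.\tag{4}$$

*Step 2: The growth of misunderstanding.* Let $\mu_t^j$ be the distribution of $(\omega,\pi_j(\omega),h_t)$ when the protocol is run in $M^j$. Let $\hat\mu_t^j$ be the distribution of the same triple when it is run in $M$. For distributions on such triples, define
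$$d(\mu,\mu')=\sum_{\omega,a,h}e^{-\delta|h|}\,|\mu(\omega,a,h)-\mu'(\omega,a,h)|.$$
Let $D_t$ be the largest of the numbers $d(\mu_t^j,\mu_t^l)$ and $d(\mu_t^j,\hat\mu_t^j)$ for $j,l\in N$. Since $M$ is $\epsilon$-ambiguous, $D_0\le2\epsilon$.

Fix $j$, and let $\mu'$ be either $\mu^l$ or $\hat\mu^j$. Under $\mu'$, speaker $i$ uses the posterior $u_i^{l(i)}$, where $l(i)=l$ in the first case and $l(i)=i$ in the second. Extending a history by the speaker $i$ and the message $s$ multiplies its probability by $\kappa(s\mid u_i^j,v)/n$ under $\mu^j$, and by $\kappa(s\mid u_i^{l(i)},v)/n$ under $\mu'$. The inequality $|\mu\kappa-\mu'\kappa'|\le|\mu-\mu'|\kappa'+\mu|\kappa-\kappa'|$ and Lemma 3.4 give
$$d(\mu_{t+1}^j,\mu'_{t+1})\le d(\mu_t^j,\mu'_t)+\frac8{n\delta^2}\sum_{i\in N}\ \sum_{\omega,a,h}e^{-\delta|h|}\mu_t^j(\omega,a,h)\,\bigl\|u_i^j(\omega,h)-u_i^{l(i)}(\omega,h)\bigr\|.$$
Apply Lemma 3.5 to the restrictions of $\mu_t^j$ and $\mu_t^{l(i)}$ to each set $c\times\{0,1\}^\Phi\times\{h\}$, where $c\in\Pi_i$. This bounds the inner sum by $d(\mu_t^j,\mu_t^{l(i)})\le D_t$. Thus $D_{t+1}\le9\delta^{-2}D_t$, and
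$$D_t\le2\epsilon\,(9/\delta^2)^{k/\delta^2}\quad\text{for }t<T.$$

We now remove the discount. By (3) and Markov's inequality, $\mu_t^j$ gives probability at most $\delta/4$ to histories with $|h|>k/\delta^3$. On all other histories, the discount factor is at least $e^{-k/\delta^2}$. Using $9e<25$ and the assumption on $\epsilon$, we obtain, for $t<T$,
$$
\begin{aligned}
\sum|\mu_t^j-\mu'_t|=2\sum\max(\mu_t^j-\mu'_t,0)
&\le\frac\delta2+2e^{k/\delta^2}D_t\\
&\le\frac\delta2+4\epsilon(5/\delta)^{2k/\delta^2}\le\frac\delta2+\frac{4\delta^2}{25}\le\delta.
\end{aligned}\tag{5}
$$

*Step 3: Error and disagreement.* If the conversation stops at time $t$, then $q_i$ and $q_i^*$ are the means of the second coordinate, given $i$'s cell and the history, under $\mu_t^i$ and $\hat\mu_t^i$, respectively. Lemma 3.5 and (5) give $\mathbb E\|q_i-q_i^*\|\le\delta$. So $\mathit{err}\le\delta$.

For disagreement, we compare everyone with $M^1$. At each time $t<T$,
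$$\mathbb E\|u_i^i-v_t\|\le\mathbb E^1\|u_i^i-v_t\|+\frac\delta2\le\mathbb E^1\|u_i^1-v_t\|+\frac{3\delta}2.$$
The first inequality applies (5) to $\mu_t^1$ and $\hat\mu_t^1$, since the integrand lies in $[0,1]$. The second applies Lemma 3.5 and (5) to $\mu_t^1$ and $\mu_t^i$. Averaging over $i$ and $t$ and using (4), we see that a random player ends within expected distance $15\delta/4$ of the public estimate. The triangle inequality gives $\mathit{dis}\le8\delta$. $\blacksquare$

## 4 Agreement or accuracy?

Theorem 3.3 requires the ambiguity to be exponentially small in $k$. We now show that no protocol can avoid such a requirement.

Think of a train of gears, each observed by one player. The propositions describe the position of each gear relative to the previous one. Only the first gear is described relative to a fixed origin. Agreement about the first gear makes its position nearly public. The observer of the second gear then knows something that the others do not, so agreement requires that gear to be disclosed as well, and so on. The players place the origin one tooth apart. By the last gear, this difference has become a half turn.

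**Theorem 4.1.** *Let $n\ge2$ be even, and let $r\ge1$, $L\ge2$, and $k\ge4r+1$ be integers. There is a $4L^{1-nr}$-ambiguous structure with $n$ players and $k$ primitive propositions, including a proposition $g$ that all players interpret identically, such that the following hold for every protocol and every player $i$.*

*(a) The joint distribution of $i$'s cell and the history is the same under $\Pr$ and $\Pr^i$.*

*(b) The expected probability that $i$ finally assigns to the actual truth value of $g$ is at most $8Ln^2\cdot\mathit{dis}$.*

*(c) The loss is at least $1/(16Ln^2)$.*

Part (a) says that the conversation gives no player any statistical evidence of ambiguity. Taking $n=L=2$ and $r=25$ in part (b) gives the example in the introduction.

**Proof.** *Step 1: The structure.* Let $m=nr$. For $j=1,\dots,m$, let $U_j$ be the group of complex $(2L^{m-j})$-th roots of unity, and let $\zeta_j$ be its element of least positive argument. Then
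$$\zeta_{j-1}^L=\zeta_j\ \ (j\ge2),\qquad\zeta_m=-1,\qquad|\zeta_1-1|<4L^{1-m}.$$
A state consists of independent variables $z_1,\dots,z_m,\xi$, with $z_j$ uniform on $U_j$ and $\xi$ uniform on $[0,1]$. Player $i$ observes the variables $z_j$ with $j\equiv i\pmod n$. Put $z_0=1$ and
$$y_j=z_j\,\overline{z_{j-1}^{\,L}}\in U_j.$$
In particular, $y_m\in\{-1,1\}$.

Divide $1,\dots,m$ into $r$ blocks of $n$ consecutive indices, and split each block into its odd and its even indices. This gives $2r$ *groups*, each of size $n/2$. For a group $J$, the indices $j-1$ and $j$, with $j\in J$, form $n$ consecutive integers. So no player observes more than one of the corresponding variables. Let
$$w_J=\frac2n\sum_{j\in J}y_j.$$

Define an interpretation $\pi$ as follows:

- $p_J$ is true if and only if $\xi\le(1+\operatorname{Re}w_J)/2$, for each group $J$;
- $p'_J$ is true if and only if $\xi\le(1+\operatorname{Im}w_J)/2$, for each group $J$;
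- $g$ is true if and only if $y_m=1$;
- any remaining propositions are true everywhere.

Only finitely many thresholds occur, so we can make the state space finite as in Example 3.2.

Let $\sigma$ multiply each $z_j$, $j\ge1$, by $\zeta_j$, and leave $\xi$ fixed. It preserves the prior and each partition. In the structure $M$, odd-numbered players use $\pi$ and even-numbered players use $\pi\circ\sigma$. Let $K=M^1$. For odd $i$ we have $M^i=K$, and for even $i$ the map $\sigma$ is an isomorphism from $M^i$ to $K$.

The map $\sigma$ multiplies $y_1$ by $\zeta_1$ and fixes every other $y_j$. So the two interpretations differ only on $p_J$ and $p'_J$ for the group $J$ containing $1$. Each of these two thresholds moves by at most $|\zeta_1-1|/n$. Hence $M$ is $4L^{1-m}$-ambiguous, and all players interpret $g$ identically.

*Step 2: Without ambiguity, agreement reveals $g$.* Run the protocol in $K$. Fix a final history $h$ of positive probability, and write $\mathbb E_h$ for expectation conditional on $h$. By the product form (1), the observations of the $n$ players and $\xi$ remain mutually independent given $h$, and the distribution of $\xi$ is unchanged. Let $\Delta$ be the average of $\mathbb E_h\|q_i-q_{i'}\|$ over pairs of distinct players. Define
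$$\gamma_j=\mathbb E_hz_j,\qquad\alpha_j=\mathbb E_h|z_j-\gamma_j|,\qquad\beta_j=|\mathbb E_hz_j^L|.$$
Note that $\beta_0=1$. We claim that, for $j=1,\dots,m$,
$$\beta_{j-1}\alpha_j\le n^2\Delta\qquad\text{and}\qquad1-\beta_j\le2L\alpha_j.\tag{6}$$

For the first inequality, let $J$ be the group containing $j$, and let $i$ be the player who observes $z_j$. For each player $i'$, let $W_{i'}$ be her final expectation of $w_J$. Its real and imaginary parts are $2q_{i'}(p_J)-1$ and $2q_{i'}(p'_J)-1$. If $i'\ne i$, then given $h$, the variable $W_{i'}$ is independent of $W_i$ and has mean $\mathbb E_hw_J$. By Jensen's inequality,
$$\mathbb E_h|W_i-\mathbb E_hw_J|\le\mathbb E_h|W_i-W_{i'}|\le2\sqrt2\;\mathbb E_h\|q_i-q_{i'}\|.$$
The pairs containing $i$ make up a fraction $2/n$ of all pairs. Averaging over $i'\ne i$ therefore bounds the left-hand side by $\sqrt2\,n\Delta$. Among the variables that occur in $w_J$, player $i$ observes only $z_j$. By conditional independence,
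$$W_i-\mathbb E_hw_J=\frac2n(z_j-\gamma_j)\,\overline{\mathbb E_hz_{j-1}^L}.$$
Thus $(2/n)\alpha_j\beta_{j-1}\le\sqrt2\,n\Delta$, which gives the first inequality.

For the second, note that $z\mapsto z^L$ is $L$-Lipschitz on the unit disc, so $\mathbb E_h|z_j^L-\gamma_j^L|\le L\alpha_j$. Since $|z_j|=1$, this implies both $1-|\gamma_j^L|\le L\alpha_j$ and $|\gamma_j^L|-\beta_j\le L\alpha_j$. Adding these completes the proof of (6).

Suppose that $8Ln^2\Delta\le1$. If $\beta_{j-1}\ge1/2$, then (6) gives
$$\alpha_j\le2n^2\Delta\qquad\text{and}\qquad1-\beta_j\le4Ln^2\Delta\le\tfrac12.$$
By induction, these bounds hold for all $j$; they do not deteriorate along the chain. Since $z_m$ and $z_{m-1}$ are observed by different players,
$$|\mathbb E_hy_m|=|\gamma_m|\,\beta_{m-1}\ge(1-\alpha_m)\beta_{m-1}\ge1-8Ln^2\Delta.$$
If $8Ln^2\Delta>1$, then $|\mathbb E_hy_m|\ge1-8Ln^2\Delta$ holds trivially.

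Now let $i$ be any player, and let $f=2q_i(g)-1$ be her final expectation of $y_m$. She assigns probability $(1-y_mf)/2$ to the wrong truth value of $g$, and
$$\mathbb E_h\frac{1-y_mf}2=\frac{1-\mathbb E_hf^2}2\le\frac{1-(\mathbb E_hy_m)^2}2\le1-|\mathbb E_hy_m|\le8Ln^2\Delta.$$
Averaging over $h$, we conclude that in $K$ the expected probability that $i$ assigns to the *wrong* truth value of $g$ is at most $8Ln^2$ times the disagreement in $K$.

*Step 3: Ambiguity reverses the conclusion.* Given a state $\omega$, let $\tilde\omega$ be obtained by multiplying $z_j$ by $\zeta_j$ for even $j\ge2$ only. Because $n$ is even, odd players observe only odd-indexed variables, and even players only even-indexed ones. So
$$\Pi_i(\tilde\omega)=\Pi_i(\omega)\ \text{ for odd }i,\qquad\Pi_i(\tilde\omega)=\sigma(\Pi_i(\omega))\ \text{ for even }i.$$
By Definition 2.2, every player therefore speaks in $M$ at $\omega$ just as she does in $K$ at $\tilde\omega$. She also has the same beliefs about the propositions after each history. The map $\omega\mapsto\tilde\omega$ preserves the prior. Hence $(\tilde\omega,h,q_1,\dots,q_n)$ has the same distribution in $M$ as $(\omega,h,q_1,\dots,q_n)$ has in $K$. In particular, the disagreement is the same in $M$ and in $K$.

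Part (a) follows at once for odd $i$. For even $i$, the pair $(\sigma(\Pi_i(\omega)),h)$ has under $\Pr$ the distribution that $(\Pi_i(\omega),h)$ has in $K$. The same is true under $\Pr^i$, because $\sigma$ is an isomorphism. This proves (a).

Since $m$ is even and $\zeta_m=-1$, we have $y_m(\tilde\omega)=-y_m(\omega)$. So the actual truth value of $g$ at $\omega$ is the wrong one at $\tilde\omega$, and (b) follows from Step 2.

Finally, $q_i^*(g)$ is a conditional probability under $\Pr$. The expected probability that it gives to the actual truth value of $g$ is therefore
$$\mathbb E\bigl[q_i^*(g)^2+(1-q_i^*(g))^2\bigr]\ge\tfrac12.$$
Together with (b), this gives $\mathit{err}\ge\frac12-8Ln^2\,\mathit{dis}$. So $8Ln^2(\mathit{dis}+\mathit{err})\ge\frac12$, which is (c). $\blacksquare$

We can now answer the question with which we started.

**Theorem 4.2.** *Let $k\ge1$, $0<\epsilon<1$, and $\rho=k/\ln(1/\epsilon)$.*

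*(a) For every $n\ge2$, $\Lambda_n(k,\epsilon)\le18\rho^{1/3}$.*

*(b) $\Lambda_2(k,\epsilon)\ge e^{-8/\rho}/1200$.*

*(c) If $k\ge5$, there is an $n\le5+12/\rho$ such that $\Lambda_n(k,\epsilon)\ge10^{-4}\min(1,\rho)^2$.*

*In particular, along any sequence of pairs $(k,\epsilon)$, we have $\Lambda_2(k,\epsilon)\to0$ if and only if $k/\ln(1/\epsilon)\to0$.*

**Proof.** For (a), let $\delta=2\rho^{1/3}$. The loss never exceeds $2$, so we may assume that $\delta<1$. Then $\ln(5/\delta)\le2/\delta$, and
$$\frac{4k}{\delta^2}\ln\frac5\delta\le\frac{8k}{\delta^3}=\ln\frac1\epsilon.$$
By Theorem 3.3, the loss of $P_\delta$ is at most $9\delta$.

For (b), first suppose that $k\le4$. Take a structure in which neither player has any information, and the interpretations differ only in that one proposition has probability $0$ for player 1 and $\epsilon$ for player 2. The history is independent of the state, so $\|q_1^*-q_2^*\|=\epsilon$. Hence $\mathit{dis}+2\,\mathit{err}\ge\epsilon$, and the loss is at least $\epsilon/2\ge e^{-8/\rho}/2$.

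From now on, let $k\ge5$ and $r=\lfloor(k-1)/4\rfloor$, so that $r\ge k/8$. Apply Theorem 4.1 with $n=2$ and $L=\lceil(4/\epsilon)^{8/k}\rceil\ge2$. Since $2r-1\ge k/8$, the structure is $\epsilon$-ambiguous. Moreover, $L\le2\cdot4^{8/5}e^{8/\rho}$. So the loss is at least $1/(64L)\ge e^{-8/\rho}/1200$.

For (c), apply Theorem 4.1 with $L=2$ and with $n$ the least even integer that is at least $3+12/\rho$. Then
$$nr\ge3+\tfrac32\ln(1/\epsilon)\ge3+\log_2(1/\epsilon),$$
so the structure is $\epsilon$-ambiguous. Since $n\le5+12/\rho\le17/\min(1,\rho)$, the loss is at least $1/(32n^2)\ge10^{-4}\min(1,\rho)^2$. $\blacksquare$

## 5 Discussion

We have seen that innermost and outermost scope differ sharply once the players talk. Players who know each other's interpretations can agree to within the amount of ambiguity, however many propositions they discuss. For two players who are unaware of the ambiguity, and any sufficiently small fixed bound on the loss, the worst-case tolerable ambiguity is $2^{-\Theta(k)}$. Aaronson (2005) observes that a sufficiently comprehensive common prior would also cover the ways of reading an ambiguous sentence. Our results show how much can depend on extending the prior that far.

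We have determined when the loss can be made to vanish, but not the exact rate. In the worst case over group sizes, with $k\ge5$ and $\rho\le1$, the loss lies between constant multiples of $\rho^2$ and $\rho^{1/3}$. For two players the gap is wider. In particular, we do not know whether two players who discuss a single proposition can guarantee a loss polynomial in $\epsilon$.

Finally, the lower bounds use both restrictions in our definition of a protocol. Players with common names for their cells could simply announce them. And with more than two players, the conditional independence used in the proof of Theorem 4.1 depends on all messages being public. Whether private messages allow a large group to tolerate more ambiguity remains open.
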